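\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\err}{\mathrm{err}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\begin{document}

\title{Parity Identification and the Tight Trade-off between\\ Shared Randomness and Qubits for Gap-Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gavinsky, Kempe, Regev and de Wolf noticed that their direct product theorem for quantum state identification fails if one asks only for the parity of the two encoded bits. We determine how far this failure goes. Store a fixed number $m$ of independent uniform bits in separate registers, each with Holevo information at most $\chi$. Over all such encodings, the best probability of identifying the parity with bounded conditional error is $\Theta(\chi^{\lceil m/2\rceil}/\ln^{\lfloor m/2\rfloor}(e/\chi))$.

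A more general form of this bound gives two tight results on quantum simultaneous messages, for any fixed number $k\ge2$ of unentangled players. The first concerns Gap-Parity with constant gap, a promise Boolean function of $n$-bit inputs that costs $O(1)$ bits with public coins. With $r\le\log n-1$ shared random bits, its quantum cost is
\[
\Theta\big(N^{1-1/d}(\log N)^{\lfloor k/2\rfloor/d}\big),\qquad N=n/2^r,\quad d=\lceil k/2\rceil .
\]
For three players without shared randomness this is $\Theta(\sqrt{n\log n})$, where the previous lower bound was $\Omega(n^{1/3})$. The second concerns estimating the average, over the $n$ positions, of a fixed function of the players' bits that has degree at least two. We determine up to a constant factor the optimal mean squared error without shared randomness, for every number of qubits up to a small constant times $n$.
\end{abstract}

\section{Introduction}

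\subsection{Identifying a parity}

Suppose that a random bit is encoded in a quantum register, and that a measurement may either guess the bit or abstain. Following Gavinsky, Kempe, Regev and de Wolf~\cite{gkrw}, call the outcome a \emph{$(p,\eps)$-predictor} if a guess is made with probability at least $p$ and, given that it is made, is wrong with probability at most $\eps$. Their direct product theorem concerns two independent registers, one of which holds pure states. Up to a change in $\eps$, it bounds the probability of identifying both bits by a constant times the product of the separate probabilities.

Section~3.1 of their paper observes that this is false for the \emph{parity} of the two bits. Here is a symmetric form of the example. Encode $z\in\pmo$ as
\begin{equation}\label{eq:state}
\ket{v_z}=\sqrt{1-p}\,\ket0+z\sqrt p\,\ket1 ,
\end{equation}
with $p$ small. One such bit can be identified with probability only $\Theta(p)$. Yet $\ket{v_y}\ket{v_z}$ has the component $\sqrt{p(1-p)}\,(y\ket{10}+z\ket{01})$, so $yz$ can also be identified with probability $\Theta(p)$. Two registers cost no more than one.

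It is natural to ask whether three or more registers can be combined in the same way, perhaps with mixed states of large dimension. We show that nothing beats taking them in pairs. For $0<\lambda\le1$ put
\begin{equation}\label{eq:Gamma}
L(\lambda)=\ln(e/\lambda),\qquad
\Gamma_m(\lambda)=\frac{\lambda^{\lceil m/2\rceil}}{L(\lambda)^{\lfloor m/2\rfloor}} .
\end{equation}
Fix $m$ and $\eps<1/2$. If $m$ registers encode independent uniform bits, each with Holevo information at most $\chi$, then every $(p,\eps)$-predictor of the parity has $p=O(\Gamma_m(\chi))$. Some encodings attain this with no error (Corollary~\ref{cor:ident}).

The advantage of joint measurements for a parity goes back to Bennett, Mor and Smolin~\cite{bms}, who analyzed bits that are all encoded in the same pair of qubit states. Our bound covers all encodings. More importantly for our applications, its general form (Theorem~\ref{thm:parity}) covers registers that encode long strings, and bounds a whole sum of parities by its $L_2$ norm.

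\subsection{Tight bounds in communication complexity}

In the simultaneous message passing (SMP) model, each of $k$ players sends one message to a referee, who must produce the answer. For two players, qubits can often stand in for shared randomness. Quantum fingerprints solve Equality with $O(\log n)$ qubits~\cite{bcww}, and Yao~\cite{yao} extended this to every Boolean function of constant public-coin cost. In the other direction, \cite{gkrw} used state identification to exhibit a relation of public-coin cost $O(\log n)$ that needs $\Omega(n^{1/3})$ qubits, and asked about Boolean functions.

For three or more players, Gavinsky, Ito and Wang~\cite{giw} gave such a function. Player $j$ holds $x^j\in\pmo^n$. The \emph{Gap-Parity} problem asks for the sign of
\begin{equation}\label{eq:c}
c(x)=\frac1n\sum_{i=1}^n x_i^1x_i^2\cdots x_i^k ,
\end{equation}
under the promise that $|c(x)|$ is at least a fixed constant. With public coins the players just sample a few positions. Without shared resources, \cite{giw} proved that $\Omega(kn^{1-2/k})$ qubits are necessary. This is the best earlier lower bound we know for the problem.

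More recently, Le Gall, Nadler, Nishimura and Oshman~\cite{lnno} identified a class of multiparty protocols in which qubits do replace public coins. Montealegre, Rapaport and Valenzuela~\cite{mrv} extended the relation of~\cite{gkrw} to $k$ players. They proved lower bounds of $\Omega(n^{(k-1)/(k+1)})$ for small constant error and $\Omega(n^{1-1/k})$ for unambiguous protocols. Their relation asks for all $k$ bits at some position, and these bounds do not apply to Gap-Parity.

\subsubsection{What a shared random bit is worth}

We determine the complexity of Gap-Parity up to a constant factor, for every fixed $k\ge2$ and every fixed gap. Let
\begin{equation}\label{eq:F}
d=\lceil k/2\rceil,\qquad F_k(N)=N^{1-1/d}(\log N)^{\lfloor k/2\rfloor/d}.
\end{equation}
Theorem~\ref{thm:gap} states that unentangled players who share $r\le\log n-1$ random bits need $\Theta(F_k(n/2^r))$ qubits. For $r=0$ the first cases are as follows.
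\begin{center}
\begin{tabular}{c|cccc}
players & 3 & 4 & 5 & 6\\ \hline
lower bound of~\cite{giw} & $n^{1/3}$ & $n^{1/2}$ & $n^{3/5}$ & $n^{2/3}$\\
true complexity & $(n\log n)^{1/2}$ & $n^{1/2}\log n$ & $(n\log n)^{2/3}$ & $n^{2/3}\log n$
\end{tabular}
\end{center}
The exponent improves for every odd $k$. The matching protocol is built from~\eqref{eq:state}, so the counterexample of~\cite{gkrw} accounts for all that qubits can do for this problem.

The dependence on $r$ says that one shared random bit is worth a halving of the input length. In particular, for $k\ge3$, polylogarithmic communication requires $\log n-O(\log\log n)$ shared bits, nearly enough to name a random position.

The argument of~\cite{giw} is a hybrid argument in trace distance. It charges about $(q/n)^{k/2}$ per position for $q$-qubit messages and adds up the charges. We also change one position at a time, but we make the charges add \emph{in squares}. This needs a carefully chosen input distribution. Under the uniform distribution, for instance, a message holding the majority of a player's bits responds to all positions in the same direction. We obtain a suitable distribution as the minimizer of a potential that includes the entropies of the messages. The second-order condition at the minimizer is exactly the hypothesis of our parity theorem.

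\subsubsection{The degree determines the error of estimation}

Fix $f:\pmo^k\to\mathbb R$, and suppose that the referee wants to estimate $\frac1n\sum_i f(x_i^1,\dots,x_i^k)$. With public coins, $q$ bits give mean squared error $O(1/q)$. Let $f$ have degree $m\ge2$, and let $q$ be at most a small constant times $n$. Theorem~\ref{thm:est} shows that with $q$ qubits and no shared resources, the optimal worst-case mean squared error is
\[
\Theta\Big(\min\Big\{1,\ \frac1{n\,\Gamma_m(q/n)}\Big\}\Big).
\]
For the inner product of two players' strings this is $\Theta(\min\{1,\log(n/q)/q\})$. Thus the factor $\log n$ paid for each quantum fingerprint cannot be amortized as long as $q\le n^{1-\Omega(1)}$.

\section{Preliminaries}

\subsection{Quantum information}

All spaces have finite dimension and all measurements have finitely many outcomes. We write $H$ and $S$ for Shannon and von Neumann entropy, both in nats, and $\log$ for the binary logarithm.

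Let $\rho$ be positive definite with eigenvalues $p_a$, and let $M$ be Hermitian, written in an eigenbasis of $\rho$. Its Bogoliubov--Kubo--Mori norm is given by
\begin{equation}\label{eq:bkm}
\norm{M}_\rho^2=\sum_{a,b}\frac{\ln p_a-\ln p_b}{p_a-p_b}|M_{ab}|^2
=\int_0^\infty\Tr\big[M(\rho+y)^{-1}M(\rho+y)^{-1}\big]\,dy ,
\end{equation}
where the quotient means $1/p_a$ if $p_a=p_b$. We use the standard identity (see~\cite{petz})
\begin{equation}\label{eq:hess}
\frac{d^2}{dt^2}S(\rho+tM)\Big|_{t=0}=-\norm M_\rho^2 .
\end{equation}
From~\eqref{eq:Gamma} one checks that $\Gamma_{m+1}(\lambda)\le\Gamma_m(\lambda)\le\lambda$, and that
\begin{equation}\label{eq:scale}
\Gamma_m(\lambda)\le\Gamma_m(K\lambda)\le K^m\Gamma_m(\lambda)\qquad\text{for }1\le K\le1/\lambda .
\end{equation}

\subsection{Communication complexity}

In a protocol with $r$ shared bits, the players see a uniform \emph{seed} $s\in[R]$, where $R=2^r$. On input $x^j$, player $j$ sends a mixed state $\rho^j_{s,x^j}$ on a fixed number of qubits, and the referee measures $\bigotimes_j\rho^j_{s,x^j}$. Private randomness is free, and there is no entanglement. The cost $q$ is the total number of qubits sent. Our lower bounds allow the referee to see the seed, and our protocols do not need this. We call $(x_i^1,\dots,x_i^k)$ the $i$th \emph{column}, and the product of its entries its \emph{parity}.

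\subsection{Weak encodings and how to find them}

Let $X$ have distribution $D$ on a finite set. An \emph{encoding of $X$ with $R$ seeds} is a family of states $\rho_{s,x}$, $s\in[R]$. For a real function $\phi$ write
\[
\rho_s[\phi]=\E[\phi(X)\rho_{s,X}],\qquad \rho_s=\rho_s(D)=\E[\rho_{s,X}].
\]
We restrict the register to the support of $\rho_s$, which contains the support of every $\rho_{s,x}$ with $D(x)>0$. The encoding is \emph{$\lambda$-weak} if
\[
\sum_{s\in[R]}\norm{\rho_s[\phi]}_{\rho_s}^2\le\lambda\,\E\phi^2\qquad\text{whenever }\E\phi=0 .
\]

The next lemma takes the place of the random access code argument used in~\cite{gkrw,giw}. Classically, the link between the Hessian of a difference of entropies and maximal correlation is well known~\cite{ag,agkn}. The idea of spending a little entropy to control a covariance matrix appears in work of Eldan~\cite{eldan}.

\begin{lemma}\label{lem:min}
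Let $\mathcal X\subseteq\pmo^n$, $\ell:\mathcal X\to\mathbb R$ and $\lambda>0$. Suppose that $D$ minimizes
\[
\E_D\ell+\frac1\lambda\sum_sS(\rho_s(D))-H(D)-\frac14\norm{\E_DX}_2^2
\]
among distributions on $\mathcal X$. Then under $D$ the encoding is $\lambda$-weak, and all eigenvalues of $\Cov(X)$ are at most $2$.
\end{lemma}

\begin{proof}
If $\E_D\phi=0$, then for small $|t|$ the measure $(1+t\phi)D$ is a distribution with the same support as $D$. The second derivative of the objective at $t=0$ is nonnegative. By~\eqref{eq:hess}, this says
\[
\frac1\lambda\sum_s\norm{\rho_s[\phi]}^2_{\rho_s}+\frac12\norm{\E[\phi X]}_2^2\le\E\phi^2 .
\]
Weakness follows. If $v$ is a unit eigenvector of $\Cov(X)$ with eigenvalue $\mu$, then $\phi=\langle v,X-\E X\rangle$ gives $\mu^2/2\le\mu$.
\end{proof}

Suppose that $D$ fixes all coordinates outside $I\subseteq[n]$, and write $u_i=\E_DX_i$. Define the \emph{deficiency}
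\[
\Delta_I(D)=|I|\ln2-H(D)-\frac14\sum_{i\in I}u_i^2 .
\]
Pinsker's inequality gives $\ln2-H(X_i)\ge u_i^2/2$. By subadditivity of entropy,
\begin{equation}\label{eq:def}
\Delta_I(D)\ \ge\ \frac12\big(|I|\ln2-H(D)\big)\ \ge\ \frac14\sum_{i\in I}u_i^2 .
\end{equation}

We also need an operation that biases the parity of a column while keeping the players independent. Let $k\ge2$, and let $X=(X^1,\dots,X^k)$ have distribution $D=D_1\times\dots\times D_k$. Write $P_i$ for the distribution of column $i$, and put
\[
u_i^j=\E X_i^j,\qquad\Phi_i=\prod_{j=1}^k(X_i^j-u_i^j).
\]
To \emph{plant column $i$ with strength $a$}, draw $z\in\pmo^k$ with probability
\begin{equation}\label{eq:plant}
P_i(z)\Big(1+a\prod_j(z_j-u_i^j)\Big),
\end{equation}
and replace each $D_j$ by its conditional distribution $D_j'$ given $X_i^j=z_j$. We require the numbers~\eqref{eq:plant} to be nonnegative. They sum to $1$.

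\begin{lemma}\label{lem:plant}
Let $D'=D_1'\times\dots\times D_k'$ be obtained by planting column $i$ with strength $a$.
\begin{enumerate}
\item No concave function of a single $D_j$ increases in expectation, and $\E_zH(D_j')=H(D_j)-H(X_i^j)$.
\item Every function $G$ of the inputs satisfies $\E_z\E_{D'}G=\E_DG+a\,\E_D[G\Phi_i]$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $k\ge2$, each $z_j$ has the same distribution as $X_i^j$. Hence $\E_zD_j'=D_j$, and the first part follows from Jensen's inequality and the chain rule. For the second part, $D'$ is $D$ conditioned on column $i$ being $z$, so $\E_zD'$ has density $1+a\Phi_i$ with respect to $D$.
\end{proof}

\section{Bounded-error state identification: Parity}

\subsection{Where the exponents come from}\label{sec:example}

Measure $\ket{v_y}\ket{v_z}$ in the basis
\begin{equation}\label{eq:basis}
\ket{00},\qquad\ket{11},\qquad(\ket{10}\pm\ket{01})/\sqrt2 .
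\end{equation}
Whatever $y$ and $z$ are, one of the last two outcomes occurs with probability $2p(1-p)$, and its sign is then $yz$.

A uniform bit encoded by~\eqref{eq:state} has Holevo information at most $p\ln(e/p)$. This is at most $\chi$ for $p=\chi/(8L(\chi))$. So each pair of registers yields its parity with probability $\Omega(\chi/L(\chi))$. If $m$ is odd, let the remaining register hold its bit in the clear with probability $\chi$, and an erasure symbol otherwise. The parity of all $m$ bits is then identified without error with probability $\Omega(\Gamma_m(\chi))$.

For the converse, multiplicativity of the trace norm and Pinsker's inequality give only $O(\chi^{m/2})$. Nor can one simply multiply the norms~\eqref{eq:bkm}. A matrix entry may connect a large eigenvalue to a small one in the first register, and a small one to a large one in the second. In the tensor product the two ratios cancel, which is what~\eqref{eq:basis} exploits. The proof below keeps track of these ratios. It pays for those pointing in the less common direction with a second norm, which is bounded for every encoding.

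\subsection{Proof of the parity theorem}

Call a real function $\Phi$ of independent variables $X^1,\dots,X^m$ \emph{centered} if averaging over any one variable, with the others fixed, gives zero. The parity of uniform $\pm1$ bits is centered. So is any linear combination of the $\Phi_i$.

\begin{theorem}\label{thm:parity}
Let $m\ge1$ and $0<\lambda\le1$. Let $X^1,\dots,X^m$ be independent, each with a $\lambda$-weak encoding $\rho^j_{s,x}$ with $R$ seeds. Choose $s\in[R]$ uniformly and independently of them. Let $Z$ be the real outcome of a measurement, possibly depending on $s$, on $\bigotimes_j\rho^j_{s,X^j}$. Then every centered $\Phi$ satisfies
\[
\big(\E[Z\Phi]\big)^2\le m6^m\,\frac{\Gamma_m(\lambda)}R\,\Var(Z)\,\E\Phi^2 .
\]
\end{theorem}

\begin{proof}
For $t\ge0$ define
\[
\beta(t)=\max\{1,t\}/\lambda,\qquad\psi(t)=\max\{\beta(t),e^t\}.
\]
We use the following scalar inequality, whose proof is postponed.

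\begin{claim}\label{claim:scalar}
For all $t_1,\dots,t_m\ge0$ and all complementary sets $U,V\subseteq[m]$, there is $h\in[m]$ with
\[
\exp\Big(\min\Big\{\sum_{j\in U}t_j,\sum_{j\in V}t_j\Big\}\Big)\le2^m\,\Gamma_m(\lambda)\,\beta(t_h)\prod_{j\ne h}\psi(t_j).
\]
\end{claim}

\emph{One register.} Fix $j$ and $s$, and work in an eigenbasis of $\rho_s^j$, with eigenvalues $p_a>0$. For a positive function $\omega$ put
\[
\norm M_\omega^2=\sum_{a,b}\frac{\omega(|\ln(p_a/p_b)|)}{\max\{p_a,p_b\}}\,|M_{ab}|^2 .
\]
The weights are symmetric in $a,b$, so the associated inner product of two Hermitian matrices is real. Let $\mathcal L_j$ be the real Hilbert space of mean-zero functions of $X^j$. Define $T_s^j\phi=\rho_s^j[\phi]$ for $\phi\in\mathcal L_j$.

With $t=|\ln(p_a/p_b)|$, the weight in~\eqref{eq:bkm} equals $t/(1-e^{-t})$ divided by $\max\{p_a,p_b\}$. Since $t/(1-e^{-t})\ge\max\{1,t\}$, weakness implies
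\begin{equation}\label{eq:beta}
\sum_s\norm{T_s^j\phi}_\beta^2\le\E\phi^2 .
\end{equation}
Next let $M=T_s^j\phi$. The block matrix
\[
\begin{pmatrix}\rho_s^j&M\\M&\rho_s^j[\phi^2]\end{pmatrix}
=\E\left[\begin{pmatrix}1&\phi\\\phi&\phi^2\end{pmatrix}\otimes\rho^j_{s,X^j}\right]
\]
is positive semidefinite. Taking the trace of its Schur complement gives $\Tr[M(\rho_s^j)^{-1}M]\le\E\phi^2$. Therefore
\[
\norm M_{\exp}^2=\sum_{a,b}\frac{|M_{ab}|^2}{\min\{p_a,p_b\}}\le\sum_{a,b}\Big(\frac1{p_a}+\frac1{p_b}\Big)|M_{ab}|^2\le2\,\E\phi^2 .
\]
Together with~\eqref{eq:beta}, this shows that for each $s$,
\begin{equation}\label{eq:psi}
\norm{T_s^j\phi}_\psi^2\le3\,\E\phi^2 .
\end{equation}

\emph{All registers.} Being centered means that $\Phi\in\mathcal L_1\otimes\dots\otimes\mathcal L_m$. Put
\[
M_s=\E\Big[\Phi\bigotimes_j\rho^j_{s,X^j}\Big]=(T_s^1\otimes\dots\otimes T_s^m)\Phi .
\]
Let $\norm\cdot_{(h)}$ be the Hilbert tensor product norm that uses $\beta$ in register $h$ and $\psi$ in the others. Its weight on a matrix entry is the product of the $m$ individual weights. Operator norms multiply under tensor products of Hilbert spaces. Applying~\eqref{eq:psi} in the registers $j\ne h$ gives
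\[
\norm{M_s}^2_{(h)}\le3^{m-1}\norm{(T_s^h\otimes\mathrm{id})\Phi}^2,
\]
where the norm on the right uses $\beta$ in register $h$ and the norm of $\mathcal L_j$ elsewhere. Expand $\Phi$ in an orthonormal basis of $\bigotimes_{j\ne h}\mathcal L_j$, and apply~\eqref{eq:beta} to each coefficient. This yields
\begin{equation}\label{eq:tensor}
\sum_s\norm{M_s}_{(h)}^2\le3^{m-1}\,\E\Phi^2 .
\end{equation}

For fixed $s$, index the product eigenbasis of $\bar\rho_s=\bigotimes_j\rho_s^j$ by $\mathbf a=(a_1,\dots,a_m)$. The eigenvalues are $p_{\mathbf a}=\prod_jp^j_{a_j}$. Define
\[
N_s^2=\sum_{\mathbf a,\mathbf b}\frac{|(M_s)_{\mathbf{ab}}|^2}{\max\{p_{\mathbf a},p_{\mathbf b}\}} .
\]
Given $\mathbf a,\mathbf b$, let $t_j=|\ln(p^j_{a_j}/p^j_{b_j})|$, let $U=\{j:p^j_{a_j}<p^j_{b_j}\}$, and let $V$ be its complement. Then
\[
\frac1{\max\{p_{\mathbf a},p_{\mathbf b}\}}=\frac{\exp(\min\{\sum_Ut_j,\sum_Vt_j\})}{\prod_j\max\{p^j_{a_j},p^j_{b_j}\}} .
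\]
Applying Claim~\ref{claim:scalar} to each entry, and then~\eqref{eq:tensor}, we obtain
\begin{equation}\label{eq:N}
\sum_sN_s^2\le2^m\Gamma_m(\lambda)\sum_h\sum_s\norm{M_s}_{(h)}^2\le m\,2^m3^{m-1}\,\Gamma_m(\lambda)\,\E\Phi^2 .
\end{equation}

\emph{The measurement.} This step is the usual proof of the quantum Cram\'er--Rao inequality. As $\E\Phi=0$, we may assume $\E Z=0$. Let $E_{s,z}$ be the measurement operators, compressed to the support of $\bar\rho_s$, and let $O_s=\sum_zzE_{s,z}$. From $\sum_z(z-O_s)E_{s,z}(z-O_s)\succeq0$ we get $O_s^2\preceq\sum_zz^2E_{s,z}$. Hence
\[
\sum_{\mathbf a,\mathbf b}\max\{p_{\mathbf a},p_{\mathbf b}\}\,|(O_s)_{\mathbf{ab}}|^2\le2\Tr[\bar\rho_sO_s^2]\le2\,\E[Z^2\mid s].
\]
Now $\E[Z\Phi]=\frac1R\sum_s\Tr[O_sM_s]$. Cauchy--Schwarz over $s,\mathbf a,\mathbf b$ bounds its square by $2\Var(Z)\cdot\frac1R\sum_sN_s^2$, and~\eqref{eq:N} completes the proof.
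\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:scalar}]
Write $L=L(\lambda)$, $\Gamma=\Gamma_m(\lambda)$ and $d=\lceil m/2\rceil$, and let $Y$ be the left-hand side. By symmetry assume $|V|\ge d$. We will use $\psi\ge\beta\ge1/\lambda\ge1$ and the two bounds
\begin{equation}\label{eq:Y}
Y\le\prod_{j\in U}\psi(t_j),\qquad Y\le\prod_{j=1}^me^{t_j/2}.
\end{equation}

First suppose that $e^{t_j}>\beta(t_j)$ for all $j$. Then $t_j>L-1$, so $\beta(t_j)\ge L/(2\lambda)$. Hence $\prod_{j\in V}\beta(t_j)\ge(L/2\lambda)^d\ge2^{-m}/\Gamma$. By the first bound in~\eqref{eq:Y}, any $h\in V$ works.

Otherwise choose $h$ with $\beta(t_h)=\psi(t_h)$. It remains to show that $Y\le2^m\Gamma\prod_j\psi(t_j)$. Call $j$ \emph{small} if $t_j\le L/4$. Note that $\lambda^{1/4}L^{1/2}=e^{(1-L)/4}L^{1/2}\le1.2$. For small $j$,
\begin{equation}\label{eq:small}
\frac{e^{t_j/2}}{\psi(t_j)}\le\lambda e^{L/8}=e^{1/8}\lambda^{7/8}\le2\sqrt{\lambda/L}.
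\end{equation}
For the other $j$, the inequality $\psi(t)\ge\sqrt{\beta(t)e^t}$ gives $e^{t_j/2}/\psi(t_j)\le2\sqrt{\lambda/L}$ as well. There are three cases.

If $m$ is even, the second bound in~\eqref{eq:Y} gives $Y/\prod_j\psi(t_j)\le2^m(\lambda/L)^{m/2}=2^m\Gamma$.

If $m=2d-1$ and at least two indices are small, use the sharper estimate in~\eqref{eq:small} for two of them:
\[
\frac Y{\prod_j\psi(t_j)}\le e^{1/4}\lambda^{7/4}\cdot2^{m-2}(\lambda/L)^{d-3/2}
=2^{m-2}e^{1/4}\lambda^{1/4}L^{1/2}\,\Gamma\le2^m\Gamma .
\]

If $m=2d-1$ and at most one index is small, then $\prod_{j\in V}\psi(t_j)\ge\lambda^{-1}(L/4\lambda)^{d-1}=2^{1-m}/\Gamma$. The first bound in~\eqref{eq:Y} finishes the proof.
\end{proof}

For single bits the theorem takes the following form.

\begin{corollary}\label{cor:ident}
Fix $m\ge1$, and let $0<\chi\le\ln2$ and $0\le\eps<1/2$. Suppose that $m$ independent uniform bits are encoded in separate registers, each with Holevo information at most $\chi$. If a measurement gives a $(p,\eps)$-predictor for their parity, then $p=O(\Gamma_m(\chi)/(1-2\eps)^2)$. Some such encodings allow $p=\Omega(\Gamma_m(\chi))$ with $\eps=0$. The constants depend only on $m$.
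\end{corollary}

\begin{proof}
The encodings were given in Section~\ref{sec:example}. For the upper bound we may assume $\chi\le1/4$. Write the two states of a register as $\rho\pm M$, and let
\[
G(t)=S(\rho)-\tfrac12S(\rho+tM)-\tfrac12S(\rho-tM).
\]
Then $G(0)=G'(0)=0$ and $G(1)\le\chi$. For $0\le t<1$ we have $\rho\pm tM\preceq2\rho$. So~\eqref{eq:hess} and the integral in~\eqref{eq:bkm} give $G''(t)\ge\norm M_{2\rho}^2=\frac12\norm M_\rho^2$. Thus $\norm M_\rho^2\le4\chi$, which says that the encoding is $4\chi$-weak with one seed.

Let $\Phi\in\pmo$ be the parity, and let $Z$ be the guess, with $Z=0$ on abstention. Put $p'=\E Z^2\ge p$. Then $\E[Z\Phi]\ge(1-2\eps)p'$. Theorem~\ref{thm:parity} gives $(1-2\eps)^2p'\le m6^m\Gamma_m(4\chi)$, and~\eqref{eq:scale} applies.
\end{proof}

\section{The trade-off between shared randomness and quantum communication}

\subsection{The problem}

For $k\ge2$ and $0<\gamma<1$, the problem $\GP_{k,\gamma}$ is the following, with $c(x)$ as in~\eqref{eq:c}.
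\begin{quote}
{\bf Input of player $j$:} a string $x^j\in\pmo^n$\\
{\bf Promise:} $|c(x)|\ge\gamma$\\
{\bf Goal:} output the sign of $c(x)$ with probability at least $2/3$
\end{quote}

\begin{theorem}\label{thm:gap}
Fix $k\ge2$ and $0<\gamma<1$. For all integers $n\ge2$ and $0\le r\le\log n-1$, the quantum SMP complexity of $\GP_{k,\gamma}$ with $r$ shared random bits and no entanglement is $\Theta(F_k(n/2^r))$. The constants depend only on $k$ and $\gamma$.
\end{theorem}

Throughout this section, $R=2^r$, $N=n/R\ge2$ and $d=\lceil k/2\rceil$.

\subsection{Upper bound}

We apply the example of Section~\ref{sec:example} to every column and compress the messages. For one pair of players this is a qubit version of fingerprinting with weak coherent states~\cite{al}.

\begin{lemma}\label{lem:protocol}
Fix $m\ge1$, and let $0<\lambda\le1$ satisfy $n\Gamma_2(\lambda)\ge1$. Without shared randomness, $m$ players can send $O(\lambda n)$ qubits from which the referee estimates their correlation $c(x)$ with mean squared error $O(1/(n\Gamma_m(\lambda)))$ on every input.
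\end{lemma}

\begin{proof}
Let $L=L(\lambda)$ and $p=\lambda/(2L)$. The hypothesis says that $\lambda n\ge L$. Hence $np\ge1/2$ and $\ln n=\ln(\lambda n)+\ln(1/\lambda)\le2\lambda n$.

Pair up the players, leaving one out if $m$ is odd. For the moment let each paired player send $\bigotimes_i\ket{v_{x_i^j}}$. The referee applies~\eqref{eq:basis} to each pair in each column. Let $\zeta_i$ indicate that all pairs yield their parities in column $i$. The $\zeta_i$ are independent, with mean $\mu=(2p(1-p))^{\lfloor m/2\rfloor}$.

An unpaired player views $[n]$ as a subset of a field of size $n'$, where $\max\{2,n\}\le n'\le2n$. Fix a set $A$ of $\lceil\lambda n'\rceil$ field elements. She picks $a\ne0$ and $b$ uniformly. She sends $a$, $b$, and her bits at the positions $i$ with $ai+b\in A$, which takes $O(\lambda n)$ bits. Let $\xi_i$ indicate these positions, and let $\nu=\E\xi_i=|A|/n'\ge\lambda$. Any two distinct $\xi_i$ have covariance $-\nu(1-\nu)/(n'-1)$, so the eigenvalues of $\Cov(\xi)$ are at most $2\nu$. If $m$ is even, set $\xi_i=\nu=1$.

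The referee can compute
\[
\frac1{n\mu\nu}\sum_i\xi_i\zeta_i\,x_i^1\cdots x_i^m ,
\]
whose mean is $c(x)$. By conditioning on $\xi$, its variance is at most
\[
\frac{n\nu\mu+2n\nu\mu^2}{(n\mu\nu)^2}\le\frac3{n\mu\nu}=O\Big(\frac1{n\Gamma_m(\lambda)}\Big).
\]
He outputs the nearest point of $[-1,1]$.

It remains to shorten the quantum messages, so assume $m\ge2$. Let $w=\lceil6np\rceil\le8np$. Each paired player instead sends the normalized projection of her state onto strings of Hamming weight at most $w$. This subspace fits in $O(np\ln(e/p))=O(\lambda n)$ qubits. By the Chernoff bound, the discarded part has squared norm at most $2^{-w}$. So the joint state moves by at most $m2^{-w/2}$ in trace distance. The mean squared error therefore grows by $O(2^{-w/2})=O(1/w)=O(1/(n\Gamma_2(\lambda)))$, which is within the claimed bound.
\end{proof}

In particular, on strings of length between $N/2$ and $2N$, the $k$ players can reach any fixed accuracy with $O(F_k(N))$ qubits. Take $\lambda=CF_k(N)/N$ for a large constant $C$. If $\lambda>1$, they send everything. Otherwise $L(\lambda)\le1+\ln N\le2\log N$, so $N\Gamma_2(\lambda)\ge N\Gamma_k(\lambda)\ge(C/2)^d$, and Lemma~\ref{lem:protocol} applies.

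The shared bits are used for a standard expander sampler. Split the columns into $R$ blocks of size $\lfloor N\rfloor$ or $\lceil N\rceil$. Let $c_b\in[-2,2]$ be the sum of the parities in block $b$, divided by $N$. The average of the $c_b$ is $c(x)$. Fix a regular multigraph on $[R]$ of degree $O_\gamma(1)$ whose nontrivial normalized eigenvalues are at most $\gamma/20$ in absolute value. A power of a constant-degree expander will do~\cite{hlw}.

The seed selects a vertex. The average of $c_b$ over its neighbors differs from $c(x)$ by at most $\gamma/10$ in root mean square. For each neighbor $b$, the players indicate which of the two sizes the block has, and let the referee estimate $c_b$ with root mean square error $\gamma/10$. The average of these estimates has root mean square error at most $\gamma/5$, so its sign is wrong with probability at most $1/25$. The cost is $O(F_k(N))$.

\subsection{Lower bound}

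Consider a protocol of cost $q$; necessarily $q\ge1$. Let $Z\in\{0,1\}$ indicate the output $+1$, and let $g(x)=\E[Z\mid x]$, which is defined outside the promise as well. We may assume that $g$ has mean at most $1/2$ under the uniform distribution. Otherwise negate both the first player's input and the answer. Fix the constants
\[
\alpha=\frac1{20},\qquad\eta=\frac{1-\gamma}4,\qquad\delta=\frac{\alpha\eta}{2k},\qquad B=\frac8{\eta\delta^2},
\]
and put $\lambda=Bq/(\alpha N)$. If $\lambda>N^{-1/(2d)}$, then $q=\Omega(N^{1-1/(2d)})=\Omega(F_k(N))$ and we are done. So assume
\begin{equation}\label{eq:lambda}
\lambda\le N^{-1/(2d)} .
\end{equation}

\paragraph{Choosing the distribution.}
A \emph{configuration} consists of a set $I\subseteq[n]$ of free columns and a distribution $D=D_1\times\dots\times D_k$ that fixes all columns outside $I$. A single $D_j$ need not be a product distribution. Let $W$ be the number of columns outside $I$ with parity $-1$, and let
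\[
\mathcal S(D)=\frac1{qR}\sum_{j,s}S\big(\rho_s^j(D_j)\big)\in[0,1].
\]
Choose a configuration that minimizes
\[
\Psi=\E_Dg+\alpha\,\mathcal S(D)+\frac1n\Big(\alpha|I|+\frac W\eta+B\sum_j\Delta_I(D_j)\Big).
\]
A minimizer exists: there are finitely many choices of $I$ and of the fixed columns, and for each of them $\Psi$ is continuous on a product of simplices.

Every term of $\Psi$ is nonnegative, and the uniform distribution with $I=[n]$ has $\Psi\le1/2+2\alpha=0.6$. Hence at the minimizer
\begin{equation}\label{eq:atmin}
\E_Dg\le0.6,\qquad W\le\eta n,\qquad\sum_j\Delta_I(D_j)\le n/B .
\end{equation}
If $|I|\le\eta n$, then every $x$ in the support of $D$ has at most $2\eta n$ columns of parity $-1$. It then has $c(x)\ge1-4\eta=\gamma$, and so $g(x)\ge2/3$. This contradicts~\eqref{eq:atmin}. Therefore $|I|>\eta n$.

Let $J$ be the set of $i\in I$ with $|u_i^j|\le\delta$ for all $j$. By~\eqref{eq:def} and~\eqref{eq:atmin}, $|I\setminus J|\le4n/(B\delta^2)=\eta n/2$. Thus $|J|\ge\eta n/2$.

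Now vary a single $D_j$ among the distributions on its subcube. Up to an additive constant, $n\Psi/B$ is the objective of Lemma~\ref{lem:min} with our value of $\lambda$. So under $D$ every player's encoding is $\lambda$-weak, and every $\Cov(X^j)$ has eigenvalues at most $2$.

\paragraph{Planting one more column.}
Let $\theta=(1-\delta)^k$. Choose $i\in J$ uniformly, plant column $i$ with strength
\[
a_i=\frac\theta{\prod_j(1-(u_i^j)^2)}\in(0,1],
\]
and remove $i$ from $I$. Since $(1+uz)(z-u)=z(1-u^2)$ for $z=\pm1$, the probabilities~\eqref{eq:plant} equal $P_i(z)+\theta2^{-k}\prod_jz_j$. They are nonnegative because $P_i(z)\ge\theta2^{-k}$. The result is a random configuration. We compute the expected change in each term of $\Psi$, using Lemma~\ref{lem:plant}.
\begin{itemize}
\item $\E_Dg$ changes by $\E_D[g\Phi]/|J|$, where $\Phi=\sum_{i\in J}a_i\Phi_i$.
\item $\mathcal S$ does not increase, by concavity of $S$.
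\item $|I|$ decreases by $1$.
\item $W$ increases by $1$ with probability $\frac12(1-\theta-\prod_ju_i^j)\le k\delta=\alpha\eta/2$, and is otherwise unchanged.
\item No deficiency increases. Indeed, $-\frac14\sum_{l\in I\setminus\{i\}}(u_l^j)^2$ is concave in $D_j$, and the expected change in the remaining terms is $-\ln2+H(X_i^j)+\frac14(u_i^j)^2\le0$.
\end{itemize}
By minimality, the expected change in $\Psi$ is nonnegative. Hence
\[
0\le\frac{\E_D[g\Phi]}{|J|}-\frac\alpha n+\frac\alpha{2n},
\qquad\text{so}\qquad
\E[Z\Phi]=\E_D[g\Phi]\ge\frac{\alpha\eta}4 .
\]

\paragraph{Applying the parity theorem.}
The function $\Phi$ is centered. Let $v=\sum_{i\in J}a_ie_i^{\otimes k}$, where the $e_i$ are the standard basis vectors of $\mathbb R^n$. Then
\[
\E\Phi^2=\Big\langle v,\Big(\bigotimes_j\Cov(X^j)\Big)v\Big\rangle\le2^k\norm v_2^2\le2^kn .
\]
As $\Var(Z)\le1$, Theorem~\ref{thm:parity} gives
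\[
(\alpha\eta/4)^2\le k\,12^k\,N\,\Gamma_k(\lambda).
\]
By~\eqref{eq:lambda}, $L(\lambda)\ge(\ln N)/(2d)$. Therefore $\lambda^d=\Omega((\log N)^{\lfloor k/2\rfloor}/N)$, and $q=\alpha\lambda N/B=\Omega(F_k(N))$. This proves Theorem~\ref{thm:gap}.

\paragraph{Remark.}
If all messages are classical, only diagonal entries occur in the proof of Theorem~\ref{thm:parity}. Then all $t_j$ vanish and $\Gamma_m(\lambda)$ can be replaced by $\lambda^m$, so the argument above gives $\Omega(N^{1-1/k})$ bits. Qubits therefore do give a polynomial saving: they replace $k$ by $\lceil k/2\rceil$ in this exponent.

\section{The optimal error for estimating a column average}

\subsection{The problem}

Fix $f:\pmo^k\to\mathbb R$ and write $f(z)=\sum_{T\subseteq[k]}\hat f(T)\prod_{j\in T}z_j$. Its degree is the largest $|T|$ with $\hat f(T)\ne0$.
\begin{quote}
{\bf Input of player $j$:} a string $x^j\in\pmo^n$\\
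{\bf Goal:} output an estimate $Z$ of $\bar f(x)=\frac1n\sum_if(x_i^1,\dots,x_i^k)$
\end{quote}
Let $\err_f(n,q)$ be the infimum of $\max_x\E[(Z-\bar f(x))^2\mid x]$ over quantum SMP protocols of cost at most $q$ with no shared randomness or entanglement.

\begin{theorem}\label{thm:est}
For every $f$ of degree $m\ge2$ there is $\kappa_f>0$ such that, whenever $1\le q\le\kappa_fn$,
\[
\err_f(n,q)=\Theta\Big(\min\Big\{1,\ \frac1{n\,\Gamma_m(q/n)}\Big\}\Big).
\]
The constants depend only on $f$.
\end{theorem}

\subsection{Upper bound}

Let $\lambda$ be a sufficiently small constant times $q/n$. If $n\Gamma_m(\lambda)<1$, the referee outputs $0$. Otherwise $n\Gamma_2(\lambda)\ge1$, and the players apply Lemma~\ref{lem:protocol} to each nonconstant monomial of $f$, at total cost at most $q$. Since $\Gamma_{|T|}\ge\Gamma_m$ for $|T|\le m$, the resulting linear combination has mean squared error $O(1/(n\Gamma_m(\lambda)))$. In both cases~\eqref{eq:scale} gives the claimed bound.

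\subsection{Lower bound}

Choose $T$ with $|T|=m$ and $\hat f(T)\ne0$. Then
\[
\hat f(T)\prod_{j\in T}z_j=2^{-k}\sum_{y\in\pmo^k}\Big(\prod_{j\in T}y_j\Big)f(y_1z_1,\dots,y_kz_k).
\]
Thus $2^k$ runs of a protocol for $f$ estimate the correlation of the players in $T$, with the referee simulating the others on fixed inputs. The root mean square error grows by a factor of at most $1/|\hat f(T)|$. By~\eqref{eq:scale}, it suffices to treat $k=m$ and $\bar f=c$.

So suppose that a protocol of cost $q$ estimates $c$ with mean squared error at most $\sigma^2$ on every input, where $\sigma>0$. Then $g(x)=\E[Z\mid x]$ satisfies $|g-c|\le\sigma$. Put
\[
\tau=\frac1{4(m+2)},\qquad B=\frac3{\tau^2},\qquad\lambda=\frac{Bq}n .
\]
By the choice of $\kappa_f$ we may assume $\lambda\le1/(2m7^m)$. We may also assume $\sigma\le1/(2^{m+3}Bm)$, since otherwise $\sigma^2=\Omega(1)$ already.

Let $\mathcal S$ be as before, with $R=1$. Choose $D=D_1\times\dots\times D_m$ to minimize
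\[
\Psi=\frac{\E_D[g-c]}\sigma+\mathcal S(D)+\frac Bn\sum_j\Delta_{[n]}(D_j).
\]
By Lemma~\ref{lem:min}, all encodings are $\lambda$-weak under $D$. The uniform distribution has $\Psi\le2$, and the first term of $\Psi$ is always at least $-1$. Hence $\sum_j\Delta_{[n]}(D_j)\le3n/B$, and by~\eqref{eq:def},
\begin{equation}\label{eq:entropy}
n\ln2-H(D_j)\le2\tau^2n\qquad\text{for all }j.
\end{equation}
Let $\Phi=\sum_{i=1}^n\Phi_i$. We need two estimates under $D$.

\begin{claim}\label{claim:norm}
$\E\Phi^2\ge n/4$.
\end{claim}

\begin{proof}
Marton's transportation inequality~\cite{marton} states that any random $X\in\pmo^n$ can be coupled with a uniform $U\in\pmo^n$ so that their expected Hamming distance is at most $\sqrt{n(n\ln2-H(X))/2}$. Couple each $X^j$ with a uniform $U^j$ in this way, independently over $j$. By~\eqref{eq:entropy}, each expected distance is at most $\tau n$.

Put $A^j_{il}=\E[X_i^jU_l^j]\in[-1,1]$. Then $\sum_i(1-A^j_{ii})\le2\tau n$. Bessel's inequality for the orthonormal family $(U_l^j)_l$ gives
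\[
\sum_{i\ne l}(A_{il}^j)^2\le\sum_i\E(X_i^j-U_i^j)^2\le4\tau n .
\]
Let $Y=\sum_l\prod_jU_l^j$, so that $\E Y^2=n$ and $\E[\Phi Y]=\sum_{i,l}\prod_jA^j_{il}$. On the diagonal use $\prod_jA_{ii}^j\ge1-\sum_j(1-A_{ii}^j)$. Off the diagonal, bound all but two factors by $1$ and use Cauchy--Schwarz. This gives
\[
\E[\Phi Y]\ge n-2m\tau n-4\tau n=n/2 .
\]
Hence $\E\Phi^2\ge(n/2)^2/\E Y^2=n/4$.
\end{proof}

\begin{claim}\label{claim:var}
$\Var(Z)\le2\sigma^2$.
\end{claim}

\begin{proof}
Write $g-\E g=\sum_{T\ne\emptyset}g_T$ for the orthogonal (Efron--Stein) decomposition, in which $g_T$ is a centered function of $(X^j)_{j\in T}$. Then $\E g_T^2=\E[Zg_T]$. Averaged over their inputs, the messages of the players outside $T$ are a fixed state, which can be regarded as part of the measurement. Theorem~\ref{thm:parity} therefore gives $\E g_T^2\le m6^{|T|}\lambda\Var(Z)$. Summing over $T$, we get $\Var(g)\le m7^m\lambda\Var(Z)\le\frac12\Var(Z)$. The claim follows since $\Var(Z)\le\sigma^2+\Var(g)$.
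\end{proof}

Now plant a uniformly random column with strength $2^{-m}$. This is allowed because $|z_j-u_i^j|\le2$. By Lemma~\ref{lem:plant}, in expectation $\mathcal S$ does not increase, and each $\Delta_{[n]}(D_j)$ increases by at most $\ln2<1$. Minimality of $\Psi$ gives
\[
0\le\frac{2^{-m}}{\sigma n}\,\E[(g-c)\Phi]+\frac{Bm}n .
\]
The difference $nc-\Phi$ is a sum of functions that each omit some player, so it is orthogonal to $\Phi$. Thus $\E[c\Phi]=\E\Phi^2/n$. By Claim~\ref{claim:norm} and our assumption on $\sigma$,
\[
\E[Z\Phi]=\E[g\Phi]\ge\frac{\E\Phi^2}n-2^mBm\sigma\ge\frac{\E\Phi^2}{2n}.
\]
Theorem~\ref{thm:parity} and the two claims now give
\[
\frac1{16n}\le\frac{\E\Phi^2}{4n^2}\le m6^m\,\Gamma_m(\lambda)\cdot2\sigma^2 .
\]
By~\eqref{eq:scale}, $\sigma^2=\Omega(1/(n\Gamma_m(q/n)))$. This proves Theorem~\ref{thm:est}.

\section{Conclusion and future work}

For a fixed number of registers with a given bound on their Holevo information, measuring in pairs is optimal for identifying a parity, up to a constant factor. The same pairing gives optimal protocols for Gap-Parity and for estimating column averages. In both problems the lower bounds match it down to the power of the logarithm.

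Three questions remain. First, our lower bound for Gap-Parity uses the promise, which lets us leave a small fraction of the columns uncontrolled. It does not cover the total function that tests whether $k$ strings have XOR zero~\cite{as}. For that function, \cite{mrv} proves $\Omega(\min\{n,k^2\})$ when $k\ge8$, and we do not know a polynomial lower bound for constant $k$. Second, our constants depend on $k$, and we have not determined the complexity when $k$ grows with $n$. Third, one can ask for the trade-off when the $r$ shared random bits are replaced by an entangled state with $r$ qubits per player.

\end{document}
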